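# OPTIMAL FAIR SCORING FOR MANY GROUPS IS AS HARD AS COUNTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For a population given as a probability table, the best fair classifier at a known acceptance rate is the solution of a linear program. When the rate is unknown, one seeks a single score that maximizes average accuracy across rates, or equivalently AUC, with average group disparity at most $\varepsilon$. This problem is still convex. We prove that solving it exactly is nevertheless #P-hard when the number of groups is part of the input, for every fixed rational $\varepsilon\in[0,1/2)$. The hardness extends to decisions: under exact parity, it is #P-hard to predict whom an optimal score accepts with any constant advantage over a coin toss. For exact parity we also give matching upper bounds. A #P oracle computes the optimal value to any requested precision. With $k$ groups, the problem is solvable in polynomial time with exponent $O(k)$, which is the best order under the exponential time hypothesis. In the same model, exactly fair regression is NP-complete. These lower bounds concern exact optimization, and additive approximation of the objective is tractable. A constant loss arises when the population must be learned from samples. If one-way functions exist, there are two-group problems in which an optimal fair classifier is known at every rate and one fair score matches them all, yet efficient fair learners lose $1/32-o(1)$ in expected AUC.

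## 1 INTRODUCTION

Fair classification at a fixed operating point is well understood. Parity constraints are linear in the acceptance probabilities, which leads to threshold formulas for optimal classifiers and to reductions to cost-sensitive learning (Agarwal et al., 2018; Zeng et al., 2024).

Often, however, a score is trained before anyone knows how many people will be accepted. Anonymous (2027) formulates this setting as maximizing *global accuracy* subject to a *global fairness* constraint, with both quantities averaged over acceptance rates. That work trains a network on a surrogate objective and does not determine whether the optimum can be found. We ask whether not knowing the acceptance rate makes fair decision making computationally harder.

Existing results suggest that it might not. If groups are disjoint and visible to the model, ranking within groups solves the exact-parity problem at all thresholds at once (Chzhen et al., 2020; Gaucher et al., 2023). Without the sensitive attribute, optimal classifiers need not be nested, but two-group fair regression still reduces to optimal transport (Divol & Gaucher, 2024). Discretization gives approximate solutions for more groups (Agarwal et al., 2019). Known hardness results come from integrality requirements (Celis et al., 2018), or from hypothesis and subgroup classes that are difficult even for one classifier (Woodworth et al., 2017; Kearns et al., 2018). Related convex problems are #P-hard when the input describes a distribution with huge support (Dughmi & Xu, 2016; Hanasusanto et al., 2016), and Wasserstein barycenters are NP-hard in high dimension (Altschuler & Boix-Adserà, 2022). None of these obstacles applies to a randomized scalar score on an explicitly listed population.

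Our key observation is that a small table can force the optimal fair score to *enumerate an exponentially large set*. The people at each rank must form a mixture with the correct group proportions. We arrange that the useful mixtures encode the candidate solutions of a counting problem, and that maximizing AUC gives each of them an equal range of acceptance rates. Whether the population contains enough people of one type then depends on the number of solutions.

Our main contributions are as follows.

- With unboundedly many groups, both the optimal value and the optimal decisions are #P-hard to compute, for every fixed rational fairness budget below $1/2$ (Theorem 3.5). Exactly fair regression is NP-complete (Theorem 3.6).
- For exact parity, the counting lower bound on the value is tight. So is the dependence on the number of groups, under the exponential time hypothesis (Theorem 4.1).
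- Assuming one-way functions, learning from samples separates known from unknown acceptance rates at constant accuracy, with only two groups (Theorem 5.1).

## 2 FAIR SCORING OF A KNOWN POPULATION

A *population* is a table of rational probabilities for a type $T\in[n]$, a label $Y\in\{-1,1\}$ and a group $Z\in[k]$, with positive marginals. Write
$$p_t=\mathbb P(T=t),\quad \pi_z=\mathbb P(Z=z),\quad \eta_t=\mathbb P(Y=1\mid T=t),\quad A_{zt}=\mathbb P(Z=z\mid T=t),$$
and $p_+=\mathbb P(Y=1)$. The feature is $X=(T,U)$, where $U$ is an independent uniform variable that permits randomization. A *score* is a measurable function $s(X)$ with a continuous CDF $F$. Its *rank* $R=F(s(X))$ is uniform on $[0,1]$, and at rate $\alpha$ it accepts when $R>1-\alpha$. We identify a score with its rank.

**Utility and Fairness across Acceptance Rates.** Let $J(R)=\mathbb E[\eta_TR]$. Global accuracy and AUC are increasing affine functions of $J$ (Anonymous, 2027, Theorem 4.2 and its proof):
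$$\mathrm{GAcc}=\tfrac12-p_++2J,\qquad \mathrm{AUC}=\frac{J-p_+^2/2}{p_+(1-p_+)}.\tag{1}$$
The global fairness gap is
$$\Delta_G(R)=\int_0^1D(u)\,du,\qquad D(u)=\max_{z,z'}\big|\mathbb P(R>u\mid Z=z)-\mathbb P(R>u\mid Z=z')\big|.$$
We study
$$\max_R\ \mathrm{GAcc}(R)\qquad\text{s.t.}\qquad\Delta_G(R)\le\varepsilon.\tag{2}$$
For $k=2$ this is the population problem of Anonymous (2027). We call a score *fair* if $\Delta_G=0$. At a single known rate, with any disparity tolerance, the corresponding problem is a linear program in $n$ acceptance probabilities.

**Scores as Paths.** A score determines the path of probability vectors $\nu(u)=\mathbb P(T=\cdot\mid R=u)$, which satisfies
$$\int_0^1\nu(u)\,du=p,\qquad J=\int_0^1u\,\langle\eta,\nu(u)\rangle\,du.$$
Every path with mean $p$ arises in this way: use $U$ to draw the rank of type $t$ from the density $\nu_t(u)/p_t$. As functions of the path, $J$ is linear, $\Delta_G$ is convex, and both are weak-* continuous. Hence Eq. (2) is a convex problem whose maximum is attained. A score is fair exactly when its path lies almost everywhere in the polytope
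$$\mathcal Q=\{\nu\ge0:A\nu=\pi\}.$$
This description by posteriors is standard in the study of perfect privacy (Rassouli & Gündüz, 2021).

## 3 HARDNESS UNDER ACCEPTANCE-RATE UNCERTAINTY

We first show that parity can impose arbitrary linear equations at every rank. We then choose equations that force an enumeration, and use the enumeration to count.

**Parity Encodes Linear Equations.** A *layered program* has finitely many types, partitioned into layers. A *profile* $\mu$ consists of one probability vector on each layer. The program specifies rational affine equations, whose solutions are the *admissible* profiles. It also specifies an admissible *supply* $\bar\mu$ with positive rational entries, and a rational vector $\xi$. A *feasible path* is a measurable path of admissible profiles with $\int_0^1\mu(u)\,du=\bar\mu$. Its value is
$$V(\mu)=\int_0^1u\,\langle\xi,\mu(u)\rangle\,du.$$

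**Lemma 3.1** (Realization)**.** *Take a layered program with $r$ layers and $r'$ equations, and positive rational layer weights $\lambda_\ell$ summing to one. Let $\ell(t)$ be the layer of type $t$. In polynomial time one can construct a population with $2(r+r')$ equally likely groups, and a rational $c>0$, with the following property. The map $\nu_t=\lambda_{\ell(t)}\mu_t$ is a bijection from admissible profiles onto $\mathcal Q$, sends $\bar\mu$ to $p$, and satisfies $\langle\eta,\nu\rangle=\frac12+c\langle\xi,\mu\rangle$.*

Thus fair scores correspond to feasible paths, with $J=\frac14+cV$.

**A Motivating Example.** The next program repeatedly folds the unit interval onto itself.

**Example 3.2** (Folding program)**.** *Fix integers $B\ge2$ and $m\ge1$, and let $M=B^m$. Each of $m$ layers is a copy of $\{0,\dots,B\}$, with supply $1/(2B)$ at the two endpoints and $1/B$ elsewhere. For a profile $(\mu_1,\dots,\mu_m)$, set $x_i=\mathbb E_{a\sim\mu_i}[a/B]$ and $x_{m+1}=\frac12$. The equations are*
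$$\mu_i(\text{odd integers})=x_{i+1},\qquad i=1,\dots,m,$$
*and the objective is $\langle\xi,\mu\rangle=x_1$.*

Divide $[0,1]$ into $M$ equal cells, and let $x^*(u)$ be the midpoint of the cell containing $u$.

**Lemma 3.3** (Forced enumeration)**.** *The folding program has a feasible path $\mu^*$ that is constant on cells and satisfies $x_1(\mu^*(u))=x^*(u)$. On each cell, layer $i$ is supported on a pair $\{e_i,e_i+1\}$ and gives both points mass at least $1/(2M)$. Every $e\in\{0,\dots,B-1\}^m$ occurs on exactly one cell. Moreover, every feasible path $\mu$ has loss $w:=V(\mu^*)-V(\mu)\ge0$, and*
$$\int_0^1\|\mu(u)-\mu^*(u)\|_1\,du\le3mM^2\sqrt w,\qquad \int_0^1\big(x_1(\mu(u))-u\big)^2du\le2w+\frac1{12M^2}.\tag{3}$$

In particular, $\mu^*$ is the unique optimal path. With $B=2$ we obtain a population with $3m$ types and $4m$ groups in which *every optimal fair score has an ROC curve with $2^m$ linear pieces*. Without the fairness constraint, $3m$ pieces suffice.

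Folding is a familiar way to describe a curve succinctly. It underlies the polyhedral approximation of the disk by Ben-Tal & Nemirovski (2001) and the approximation of $x^2$ by Yarotsky (2017). Gärtner et al. (2012) use related polytopes to obtain long regularization paths. What Lemma 3.3 adds is that AUC maximization fixes the *weight* of every piece, which makes counting possible.

**From Enumeration to Counting.** Because an optimal score can have exponentially many pieces, we consider two tasks with short outputs.

**Definition 3.4.** *Given a population and an integer $d$ in unary, $\mathrm{Value}_\varepsilon$ asks for the optimum of Eq. (2) to within $2^{-d}$. Given a population, $\mathrm{Predict}_{\varepsilon,\alpha,\gamma}$ asks for a rational $h\in[0,1]^n$ such that some optimal score $R$ of Eq. (2) satisfies*
$$\sum_tp_t\,\big|h_t-\mathbb P(R>1-\alpha\mid T=t)\big|\le\gamma.$$

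**Theorem 3.5** (Hardness of optimal fair scoring)**.** *Fix a rational $\varepsilon\in[0,\frac12)$ and a number $0\le\gamma<\frac12(1-\sqrt{2\varepsilon})$. There is a rational rate $\alpha$, equal to $\frac12$ when $\varepsilon=0$, such that the following hold.*

*(a) When the number of groups is part of the input, $\mathrm{Value}_\varepsilon$ and $\mathrm{Predict}_{\varepsilon,\alpha,\gamma}$ are #P-hard under polynomial-time Turing reductions.*

*(b) Under the exponential time hypothesis (ETH), there is $c_0>0$ such that, for every sufficiently large fixed $k$, neither task can be solved for $k$ groups in time $O(S^{c_0k})$, where $S$ is the input length.*

The coin toss $h\equiv\frac12$ always has error at most $\frac12$, so the range of $\gamma$ is best possible when $\varepsilon=0$. The prediction result also shows that the difficulty goes beyond evaluating an integral. It lies in deciding who is accepted, which is easy when the rate is known.

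**Comparison with Fair Regression.** The same construction determines the complexity of the other standard way to obtain a fair score.

**Theorem 3.6** (Fair regression)**.** *Given a population with any number of groups and a rational $q$, it is NP-complete to decide whether some predictor $f(X)$ independent of $Z$ has $\mathbb E(f(X)-\mathbf 1\{Y=1\})^2\le q$.*

This parallels the NP-hardness of quadratic programming with one negative eigenvalue (Pardalos & Vavasis, 1991). Table 1 compares the three problems. Squared loss can be optimized using at most $n$ fair mixtures, whereas AUC can require exponentially many.

Table 1: Optimization under exact demographic parity, with $n$ types and any number of groups.

| Problem | Complexity | Size of an optimal solution |
|---|---|---|
| Classification at a known rate | Polynomial time | Two output values |
| Regression | NP-complete | At most $n$ output values |
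| Scoring across all rates | Value is Turing-equivalent to #P | Can need $2^{n/3}$ ROC pieces |

## 4 ALGORITHMS

We next show that the two features of the hard instances, many groups and high precision, are both necessary under exact parity.

**Theorem 4.1** (Upper bounds)**.** *Let $S$ be the bit length of the population.*

*(a) For $\varepsilon=0$, an optimal score and its exact value can be computed in time $n^{O(k)}S^{O(1)}$.*

*(b) $\mathrm{Value}_0$ can be solved in polynomial time with a #P oracle.*

*(c) For every fixed rational $\varepsilon\ge0$, a feasible score with global accuracy within $\delta$ of the optimum can be computed in time polynomial in $S$ and $1/\delta$.*

Parts (a) and (b) match the two lower bounds of Theorem 3.5 at $\varepsilon=0$. In particular, the exact-parity problem for two groups is solvable in polynomial time. Part (a) combines the vertex decomposition of Rassouli & Gündüz (2021) with concavity of AUC in the vertex weights. Part (c) is a discretization in the spirit of Agarwal et al. (2019). It shows that any hardness proof in this model must use very small differences in the objective.

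## 5 LEARNING FROM SAMPLES

Theorem 4.1(c) assumes that the population is known. A learner with high-dimensional samples might hope to obtain the same guarantee whenever every single-rate problem is easy. This fails even for two groups.

**Theorem 5.1** (Separation at constant accuracy)**.** *Assume that one-way functions exist. There are distributions $P_K$, indexed by $K\in\{0,1\}^d$, with two equally likely groups and the following properties.*

*(a) For each rate $\alpha$, one explicit classifier, independent of $K$, is most accurate under every $P_K$ among all classifiers with rate $\alpha$ and zero disparity.*

*(b) For each $K$, an efficiently computable fair score matches these accuracies at every rate, and has AUC $22/32$.*

*(c) Let $K$ be uniform. Suppose a learner runs in time polynomial in $d$, receives samples $(X,Y,Z)\sim P_K$, and outputs a possibly randomized circuit $s$, with ties broken at random. Then, as $d\to\infty$,*
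$$\mathbb E\,\mathrm{AUC}(s)\le\tfrac{21}{32}+\tfrac56\,\mathbb E\,\Delta_G(s)+o(1).$$

In the construction, one group has a small set of recognizable members. A classifier can accept them to balance a low rate, or reject them to balance a high rate. A single score cannot do both, so it must recognize further members of that group, which is computationally hard.

## 6 CONCLUSION

For populations with many groups, removing knowledge of the acceptance rate turns a linear program into a counting problem. Unless #P functions are computable in polynomial time, the threshold and quantile formulas of fair classification therefore have no efficiently computable exact analogue for optimal fair scores. From samples, a separation holds at constant accuracy with two groups, assuming one-way functions. Our matching upper bounds require exact parity. The complexity of $\mathrm{Value}_\varepsilon$ for $\varepsilon>0$ and a fixed small number of groups remains open.

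## REFERENCES

A. Agarwal, A. Beygelzimer, M. Dudík, J. Langford, and H. Wallach. A reductions approach to fair classification. *ICML*, 2018.

A. Agarwal, M. Dudík, and Z. S. Wu. Fair regression: Quantitative definitions and reduction-based algorithms. *ICML*, 2019.

J. Altschuler and E. Boix-Adserà. Wasserstein barycenters are NP-hard to compute. *SIAM Journal on Mathematics of Data Science*, 2022.

Anonymous. Global fairness: Learning fair score functions across acceptance rates. Submitted to *ICLR*, 2027.

A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 2001.

L. E. Celis, D. Straszak, and N. K. Vishnoi. Ranking with fairness constraints. *ICALP*, 2018.

E. Chzhen, C. Denis, M. Hebiri, L. Oneto, and M. Pontil. Fair regression with Wasserstein barycenters. *NeurIPS*, 2020.

V. Divol and S. Gaucher. Demographic parity in regression and classification within the unawareness framework. arXiv:2409.02471, 2024.

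S. Dughmi and H. Xu. Algorithmic Bayesian persuasion. *STOC*, 2016.

B. Gärtner, M. Jaggi, and C. Maria. An exponential lower bound on the complexity of regularization paths. *Journal of Computational Geometry*, 2012.

S. Gaucher, N. Schreuder, and E. Chzhen. Fair learning with Wasserstein barycenters for non-decomposable performance measures. *AISTATS*, 2023.

O. Goldreich, S. Goldwasser, and S. Micali. How to construct random functions. *Journal of the ACM*, 1986.

M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

G. Hanasusanto, D. Kuhn, and W. Wiesemann. A comment on "Computational complexity of stochastic programming problems". *Mathematical Programming*, 2016.

J. Håstad, R. Impagliazzo, L. Levin, and M. Luby. A pseudorandom generator from any one-way function. *SIAM Journal on Computing*, 1999.

R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 2001.

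M. Kearns, S. Neel, A. Roth, and Z. S. Wu. Preventing fairness gerrymandering: Auditing and learning for subgroup fairness. *ICML*, 2018.

M. Kozlov, S. Tarasov, and L. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics*, 1980.

P. Pardalos and S. Vavasis. Quadratic programming with one negative eigenvalue is NP-hard. *Journal of Global Optimization*, 1991.

B. Rassouli and D. Gündüz. On perfect privacy. *IEEE Journal on Selected Areas in Information Theory*, 2021.

B. Woodworth, S. Gunasekar, M. Ohannessian, and N. Srebro. Learning non-discriminatory predictors. *COLT*, 2017.

D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 2017.

X. Zeng, K. Jiang, G. Cheng, and E. Dobriban. Bayes-optimal fair classification with linear disparity constraints via pre-, in-, and post-processing. arXiv:2402.02817, 2024.

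---

Section A extends the hardness result to two other fairness settings. Section B proves the results of the main text.

## A EXTENSION TO EQUALITY OF OPPORTUNITY AND VISIBLE GROUPS

**Proposition A.1.** *Let $\varepsilon=0$.*

*(a) Theorem 3.5 also holds if fairness means that $R$ is independent of $Z$ given $Y=1$.*

*(b) $\mathrm{Value}_0$ remains #P-hard if the groups are overlapping sets $G$ of types, so that membership is visible, and fairness means $\mathbb P(T\in G\mid R)=\mathbb P(T\in G)$ for each $G$.*

*Proof.* It suffices to realize layered programs in these settings.

(a) In the proof of Lemma 3.1, replace $f_j(t)$ by $f_j(t)/\eta_t$ in the definition of the groups. Then
$$\mathbb P(Z=(j,\pm)\mid R,Y=1)=\frac1k\Big(1\pm\frac{\mathbb E[f_j(T)\mid R]}{F_0\,\mathbb E[\eta_T\mid R]}\Big),$$
while $\mathbb P(Z=(j,\pm)\mid Y=1)=1/k$. Fairness is again equivalent to $\mathbb E[f_j(T)\mid R]=0$ for all $j$.

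(b) Give all layers equal weight, and make each layer a group. Parity for any further group $G$ then says that $\sum_{t\in G}\mu_t(u)$ always equals its value at the supply.

For distinct types $t,t'$, we can compute $(\mu_t+\mu_{t'})/2$ as follows. Add layers $\{a,a'\}$ and $\{b,b'\}$, with supply $(\bar\mu_t+\bar\mu_{t'})/2$ on both $a$ and $b$. The groups $\{a,b'\}$ and $\{t,t',a',b'\}$ force $\mu_a=\mu_b=(\mu_t+\mu_{t'})/2$. Omitting $t'$ computes $\mu_t/2$.

Write each equation as "$L_1-L_2$ is constant", where $L_1,L_2$ have nonnegative integer coefficients. Using binary expansions, polynomially many halvings and averages compute $2^{-j}L_1$ and $2^{-j}L_2$ for a common $j$. One further group, consisting of the type carrying the first and the complementary type of the second, imposes the equation. A zero form is simply omitted. All new probabilities are affine functions of the old profile, so their supply constraints hold automatically. Give the new types objective coefficient zero, and define labels as in Lemma 3.1. □

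## B PROOFS

### B.1 Proofs Related to Section 3

**Proof of Lemma 3.1.** Set $p_t=\lambda_{\ell(t)}\bar\mu_t$. For each layer $\ell$, form the function $t\mapsto\mathbf 1\{\ell(t)=\ell\}-\lambda_\ell$. For each equation $\sum_ta_t\mu_t=a_0$, form $t\mapsto a_t/\lambda_{\ell(t)}-a_0$. Call these functions $f_1,\dots,f_{r+r'}$. Each has mean zero under $p$. With $k=2(r+r')$ and $F_0>4\max_{j,t}|f_j(t)|$, define
$$\mathbb P(Z=(j,\pm)\mid T=t)=\frac{1\pm f_j(t)/F_0}{k}.$$
Then $\pi_z=1/k$. A probability vector $\nu$ lies in $\mathcal Q$ exactly when $\langle f_j,\nu\rangle=0$ for all $j$, which says that $\mu_t=\nu_t/\lambda_{\ell(t)}$ is an admissible profile. Finally, set $\eta_t=\frac12+c\,\xi_t/\lambda_{\ell(t)}$, with $c>0$ small enough that $\eta_t\in[\frac14,\frac34]$. Let $Y$ and $Z$ be independent given $T$. □

**Proof of Lemma 3.3.**

*Step 1: an identity.* For an admissible profile and independent $a,a'\sim\mu_i$, put
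$$d_i=\mathrm{Var}(a)-\mathrm{Var}(a\bmod2)=\tfrac12\,\mathbb E\big[(a-a')^2-\mathbf 1\{a-a'\text{ is odd}\}\big].$$
Thus $d_i\ge0$, with equality exactly when $\mu_i$ is supported within a pair of consecutive integers. Admissibility gives $\mathrm{Var}(a\bmod 2)=x_{i+1}(1-x_{i+1})$, so
$$x_i(1-x_i)=\mathbb E_{a\sim\mu_i}\Big[\frac aB\Big(1-\frac aB\Big)\Big]+\frac{d_i+x_{i+1}(1-x_{i+1})}{B^2}.$$
Let $\mathrm{def}(\mu)=\sum_iB^{-2i}d_i$. Iterating the last display down to $x_{m+1}=\frac12$ shows that
$$x_1^2+\mathrm{def}(\mu)\ \text{ is an affine function of the admissible profile }\mu.\tag{4}$$

*Step 2: pure profiles.* Choose an odd point $o_i$ and an even point $v_i$ in each layer. There is exactly one admissible profile supported on these points, which we call *pure*. It is given by the backward recursion
$$\mu_i(o_i)=x_{i+1},\qquad \mu_i(v_i)=1-x_{i+1},\qquad Bx_i=v_i+(o_i-v_i)x_{i+1}.$$
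By backward induction, $2B^{m+1-i}x_i$ is an odd integer. Hence $x_1$ is a cell midpoint, and every $x_i$ lies in $[\frac1{2M},1-\frac1{2M}]$. Since $d_i=((o_i-v_i)^2-1)x_{i+1}(1-x_{i+1})$, a pure profile either has all its pairs consecutive or has $\mathrm{def}\ge2/M^3$.

Every admissible $\mu$ is the mean of a random pure profile $\hat\mu$. Indeed, draw all $o_i,v_i$ independently from $\mu_i$ conditioned on parity, choosing arbitrarily in a parity class of mass zero. Then $x_{i+1}(\hat\mu)$ is independent of $(o_i,v_i)$, and backward induction gives $\mathbb E\hat\mu_i=\mu_i$.

*Step 3: the path.* For consecutive pairs $\{e_i,e_i+1\}$, the recursion reads
$$Bx_i=e_i+x_{i+1}\quad(e_i\text{ even}),\qquad Bx_i=e_i+1-x_{i+1}\quad(e_i\text{ odd}).\tag{5}$$
By induction, $e\mapsto x_1$ is a bijection onto the $M$ midpoints. Let $\mu^*(u)$ be the profile corresponding to $x^*(u)$. For uniform $u$, the $e_i$ are independent and uniform, and $x_{i+1}$ is independent of $e_i$ with mean $\frac12$. Each pair therefore splits its mass equally on average, so $\int\mu^*=\bar\mu$.

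*Step 4: stability.* Let $\mu$ be a feasible path and $R$ be uniform. Draw a pure $\hat\mu$ with $\mathbb E[\hat\mu\mid R]=\mu(R)$, and write $x=x_1(\hat\mu)$ and $x^*=x^*(R)$. Both $\hat\mu$ and $\mu^*(R)$ have mean $\bar\mu$, so Eq. (4) gives $\mathbb E[x^2+\mathrm{def}(\hat\mu)]=\mathbb E[(x^*)^2]$. Hence
$$2w=2\,\mathbb E[R(x^*-x)]=\mathbb E\big[\mathrm{def}(\hat\mu)+(x-R)^2-(x^*-R)^2\big].\tag{6}$$
The integrand is nonnegative, because $x^*$ is the midpoint nearest to $R$. Since $\mathbb E(x^*-R)^2=1/(12M^2)$, Jensen's inequality gives the second bound in Eq. (3).

For the first bound, let $W=2M\,\mathrm{dist}(R,M^{-1}\mathbb Z)$, which is uniform on $[0,1]$. If $x\ne x^*$, then $(x-R)^2-(x^*-R)^2\ge W/M^2$. Together with Step 2, this shows that the integrand in Eq. (6) is at least $2W/M^3$ whenever $\hat\mu\ne\mu^*(R)$. If that event has probability $q$, then $2w\ge q^2/M^3$. Therefore $\int\|\mu-\mu^*\|_1\le2mq\le3mM^2\sqrt w$. □

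The next lemma lets us pass from exact parity to a positive budget.

**Lemma B.1** (Repair)**.** *From a population one can compute, in polynomial time, a rational $\Gamma$ with the following property. Every score $R$ can be coupled with a fair score $R^\circ$, on the same $T$, so that $\mathbb E|R-R^\circ|\le\Gamma\,\Delta_G(R)^{1/4}$.*

*Proof.* Assume $\Delta=\Delta_G(R)>0$. The function $D$ is $1/\pi_{\min}$-Lipschitz and vanishes at $0$ and $1$, so $\sup D\le\sqrt{\Delta/\pi_{\min}}$. Divide the ranks into $L=\lceil\Delta^{-1/4}\rceil$ equal bins, and let $\nu^l$ be the law of $T$ in bin $l$. Then $\|A\nu^l-\pi\|_1\le2L\sup D$.

Let $A^+$ be the pseudoinverse of $A$, and put $\theta=2L\|A^+\|_{1\to1}\sup D/p_{\min}$. If $\theta\le1$, define
$$\tilde\nu^l=(1-\theta)\big(\nu^l-A^+A(\nu^l-p)\big)+\theta p.$$
These vectors are nonnegative, satisfy $A\tilde\nu^l=\pi$, average to $p$, and obey $\|\tilde\nu^l-\nu^l\|_1\le3\theta$. They define a fair score $R^\circ$. We can couple it with $R$, given $T$, so that their bins differ with probability at most $2\theta$. Thus $\mathbb E|R-R^\circ|\le1/L+2\theta$. This bound holds for any fair score if $\theta>1$. It suffices to take $\Gamma=1+8\|A^+\|_{1\to1}/(p_{\min}\pi_{\min})$. □

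**Proof of Theorem 3.5.** Put $\delta=\frac12(1-\sqrt{2\varepsilon})-\gamma\in(0,\frac12]$.

*Step 1: the counting problem.* Given $m$ lists $(c_{i,0},\dots,c_{i,N-1})$ of nonnegative integers and an integer $b$, let
$$\Sigma(b)=\sum_{j_1,\dots,j_m}\Big(b-\sum_ic_{i,j_i}\Big)_+.$$
The number of tuples with sum $b$ is $\Sigma(b+1)-2\Sigma(b)+\Sigma(b-1)$. With lists $(0,c_i)$, this counts the solutions of Subset Sum, a #P-complete problem. By binary search, it suffices to decide whether $\Sigma:=\Sigma(b)\le q$, for integers $b\ge1$ and $q\ge0$.

Capping entries at $b$, adding lists whose only entry is $0$, and padding lists with $b$ do not change $\Sigma$. We may therefore assume that $m\ge3$, that all entries are at most $b$, that $N$ is even, and that $B:=3N>32/\delta$.

*Step 2: the program.* Take the folding program with these $B$ and $m$, and let $H=2Mb$. In layer $i$, give weight $c_{i,j}$ to the points $3j$ and $3j+1$ for $0\le j<N$. Give weight $H$ to all other points. Let
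$$g(\mu)=b-\sum_i(\text{mean weight under }\mu_i).$$
On the cell with $e=(3j_1,\dots,3j_m)$, we have $g(\mu^*)=b-\sum_ic_{i,j_i}$. On every other cell, a point of weight $H$ has mass at least $1/(2M)$, so $g(\mu^*)\le0$. Consequently $\int g(\mu^*)_+=\Sigma/M$.

Add a *switch layer* with types red and blue, each of supply $\frac12$. Let $\sigma(u)\in[-1,1]$ be the red mass minus the blue mass, so that $\int\sigma=0$. Put $\chi(u)=\mathrm{sign}(u-\frac12)$ and $\tau=\int\sigma\chi$. Impose the convex budget constraint
$$C(\mu,\sigma):=\int_0^1\Big(g_++\Big|x_1-\frac12+\frac{\sigma}{2M}\Big|\Big)du\ \le\ C_0:=\frac14+\frac{q+1/2}{M}.\tag{7}$$
Define
$$\Lambda=3mM^2(H+1),\qquad \iota=(BM\Lambda)^{-2},\qquad\beta=\iota/B^2,$$
and use the objective $V(\mu,\sigma)=\int u\,x_1+\iota\int u\,\sigma$. Note that $|\int u\sigma|\le\frac14$. Let $v=\int u\,x^*=\frac13-\frac1{12M^2}$.

Since $M$ is even, $(x^*-\frac12)\chi\ge\frac1{2M}$ almost everywhere. This gives the first formula below, and Eq. (3) gives the second:
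$$C(\mu^*,\pm\chi)=\frac14+\frac{\Sigma\pm1/2}{M},\qquad |C(\mu,\sigma)-C(\mu^*,\sigma)|\le\Lambda\sqrt w.\tag{8}$$
Here $w=v-\int u\,x_1$ is the loss of $\mu$.

We also need a path that satisfies the budget for every $q$. Let $\tilde\mu$ average $\mu^*$ over successive blocks of $B$ cells. By Eq. (5), each block fixes $e_1,\dots,e_{m-1}$ and runs through all values of $e_m$. The last layer of $\tilde\mu$ therefore has mass at least $\frac13$ on points of weight $H$, so $g(\tilde\mu)\le0$. No block straddles $\frac12$. Hence
$$C(\tilde\mu,-\chi)=\frac14-\frac1{2M}<C_0,\qquad\text{and }\tilde\mu\text{ has loss }\frac{B^2-1}{12M^2}.\tag{9}$$

*Step 3: the budget is a supply constraint.* The integrand in Eq. (7) is the maximum of four affine functions $h_1,\dots,h_4$ of the profile. Let $\bar h_j$ be their values at the supply. By Eq. (9), $\bar h_j<C_0$. Choose a rational $G\ge C_0+\max_j\sup|h_j|$.

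Add a layer with types $0,1,2,3,4$ and probabilities $y_0,\dots,y_4$. For $j\ge1$, its supply is $\bar y_j=(C_0-\bar h_j)/(13G)$. Impose the three equations stating that the four numbers $h_j+13Gy_j$ coincide.

On a feasible path, their common value is at least $\max_jh_j$ and integrates to $C_0$, so Eq. (7) holds. Conversely, if Eq. (7) holds, set
$$13G\,y_j=\max_{j'}h_{j'}-h_j+C_0-C(\mu,\sigma)\in[0,3G].$$
These probabilities sum to less than one and have the required means. Thus Eq. (7) is expressed exactly by a layered program with $m+2$ layers and $m+3$ equations.

*Step 4: the switch reveals the answer.* We prove two claims about a feasible pair $(\mu,\sigma)$.

**Claim 1.** If $V(\mu,\sigma)\ge v+\iota/4-\beta$, then $\tau\ge1-3/B$.

Let $f=(1-\sigma\chi)/2\in[0,1]$. Since $w\ge0$,
$$B^{-2}\ge\tfrac14-\int u\sigma=2\int|u-\tfrac12|\,f\ge\tfrac12\Big(\int f\Big)^2=\tfrac18(1-\tau)^2.$$
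This proves the claim.

**Claim 2.** If $\Sigma>q$ and $(\mu,\sigma)$ is within $\beta$ of optimal, then $\tau<-1+14/B$.

Comparison with Eq. (9) gives $w\le B^2/(12M^2)+\iota$. By Eq. (3),
$$\int(x_1-u)^2\le B^2/M^2\le B^{-4}.$$
Let $E$ be the set where $(x_1-\frac12)\chi<\frac1{2M}$. On $E$, either $|u-\frac12|\le\frac1B$ or $|x_1-u|\ge\frac1{2B}$. Hence $E$ has measure at most $2/B+4/B^2\le3/B$.

Replace $\sigma$ by $-\chi$. Outside $E$, this lowers the integrand in Eq. (7) by exactly $(1+\sigma\chi)/(2M)$. On $E$, the decrease is at least $(1+\sigma\chi-4)/(2M)$. If the claim fails, then
$$C(\mu,-\chi)\le C_0-\frac{1+\tau-12/B}{2M}\le C_0-\frac1{BM}.$$
Since $\Sigma\ge q+1$, Eq. (8) gives $C(\mu^*,-\chi)\ge C_0$. The difference $\kappa=C(\mu^*,-\chi)-C(\mu,-\chi)$ therefore satisfies $1/(BM)\le\kappa\le\Lambda\sqrt w$.

Put $t=1/(BM\kappa)\le1$ and $\mu'=(1-t)\mu+t\mu^*$. By convexity of $C$, the pair $(\mu',-\chi)$ is feasible. Its value exceeds that of $(\mu,\sigma)$ by at least
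$$tw-\frac\iota2\ge\frac{\kappa}{BM\Lambda^2}-\frac\iota2\ge\frac\iota2>\beta.$$
This contradiction proves the claim.

*Step 5: exact parity.* Apply Lemma 3.1, giving the switch layer weight $1-1/B$ and sharing the rest equally. We obtain a population of polynomial bit length with $k=4m+10$ groups.

If $\Sigma\le q$, then $(\mu^*,\chi)$ is feasible by Eq. (8), and the optimum of $V$ is $v+\iota/4$. If $\Sigma>q$, the two claims show that the optimum is below $v+\iota/4-\beta$. The two cases differ by at least $c\beta$ in $J$, so $\mathrm{Value}_0$ distinguishes them.

At rate $\frac12$, a fair score disagrees with the rule "accept exactly red" on a fraction $(1-\tau)/2$ of the switch layer. For any score within $\beta$ of optimal in $V$, the overall disagreement is thus at most $3/B$ if $\Sigma\le q$, and at least $1-8/B$ otherwise. Recall that $8/B<\delta/4$. By the triangle inequality in $L_1(p)$, we obtain:

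> (∗) If $h$ is within $\frac12-\frac\delta4$ of the rate-$\frac12$ acceptance probabilities of a $\beta$-optimal fair score, then $\Sigma\le q$ exactly when $h$ is at distance less than $\frac12$ from "accept exactly red".

This proves part (a) for $\varepsilon=0$.

*Step 6: positive budgets.* We add two types that use up the fairness budget. Choose a rational $\rho$ with $1-\sqrt{2\varepsilon}-\delta<\rho\le1-\sqrt{2\varepsilon}$. Set $\theta=2\varepsilon/(1-\rho)^2\le1$ and $\alpha=1-\rho/2$.

Scale the masses of the old types by $\rho$, and their label probabilities by a small $\zeta\le\frac13$. Add two types, each of mass $(1-\rho)/2$, with label probabilities $1$ and $\frac23$. The first belongs to group $(j,\pm)$ with probability $(1\pm\theta)/k$, and the second with probability $(1\mp\theta)/k$. The groups remain equally likely.

Call a score $R'$ *sorted* if it ranks the first new type highest, then the second, then the old population. If $R_0$ is its rank within the old population, direct integration gives
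$$\Delta_G(R')=\varepsilon+\rho^2\Delta_G(R_0),\qquad J(R')=J_0+\zeta\rho^2J(R_0).$$
Here $J_0$ is a known rational, and quantities involving $R_0$ refer to the old population. Let $J^*$ be the fair optimum of $J$ there.

Let $R$ be optimal for the new population. Let $R'$ be the sorted score that keeps the order of $R$ within each of the three blocks. Let $\psi$ be the probability that $R$ and $R'$ order two independent individuals differently. Then $\mathbb E|R-R'|\le\psi$, and consequently $|\Delta_G(R)-\Delta_G(R')|\le k\psi$.

Moreover, $2J$ is the expected label probability of the higher-ranked of two independent individuals. Each pair whose order changes gains at least $\frac13$, so $J(R')\ge J(R)+\psi/6$. Therefore
$$J_0+\zeta\rho^2J^*\le J(R)\le J_0+\zeta\rho^2J(R_0)-\psi/6.$$
It follows that $\psi\le6\zeta$, $J(R_0)\ge J^*$, and $\Delta_G(R_0)\le6k\zeta/\rho^2$.

Lemma B.1, applied to the old population, gives a fair $R^\circ$ with $\mathbb E|R_0-R^\circ|\le\omega:=\Gamma(6k\zeta/\rho^2)^{1/4}$. Hence
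$$J(R^\circ)\ge J^*-\omega,\qquad J^*\le\frac{J(R)-J_0}{\zeta\rho^2}\le J^*+\omega.$$
Choose $\zeta$, of polynomial bit length, so that $\omega\le c\beta/4$ and $3\sqrt{6\zeta}/\rho+3\sqrt\omega\le\delta/4$. Then $\mathrm{Value}_\varepsilon$ distinguishes the two cases of Step 5, and $R^\circ$ is $\beta$-optimal.

Two uniform ranks at mean distance at most $a$ make different decisions with probability at most $3\sqrt a$. Indeed, either the first is within $\sqrt a$ of the threshold, or they differ by more than $\sqrt a$. On the old population, $R'>1-\alpha$ exactly when $R_0>\frac12$. Thus an answer to $\mathrm{Predict}_{\varepsilon,\alpha,\gamma}$, restricted to the old types, is within
$$\gamma/\rho+\delta/4\le\tfrac12-\tfrac\delta4$$
of the rate-$\frac12$ acceptance probabilities of $R^\circ$. Statement (∗) completes part (a).

*Step 7: dependence on $k$.* Under ETH, there is $c_1>0$ such that Subset Sum on $r$ integers of $O(r)$ bits has no $O(2^{c_1r})$-time algorithm. This follows from sparsification (Impagliazzo et al., 2001) and the standard reduction from 3-SAT.

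Fix $k$ and let $m=\lfloor(k-10)/4\rfloor$. Split the integers into $m$ nearly equal blocks, and list the subset sums of each block, so that $N=O(2^{r/m})$. Our reduction makes $O(r)$ queries. Each is built in time $(Nr)^{O(1)}$, with an exponent independent of $m$. Splitting one group into identical subgroups brings the number of groups to exactly $k$ without changing the problem. An $O(S^{c_0k})$-time algorithm would therefore solve Subset Sum in time $2^{O(c_0r+r/m)}\,\mathrm{poly}(r)$. This is a contradiction for small $c_0$ and large $k$. □

**Proof of Theorem 3.6.** For a predictor $f(X)$ independent of $Z$, the posterior $\nu=\mathbb P(T=\cdot\mid f(X))$ lies in $\mathcal Q$ and has mean $p$. The risk is at least $p_+-\mathbb E\langle\eta,\nu\rangle^2$. Conversely, any finitely supported distribution on $\mathcal Q$ with mean $p$ is the posterior law of a signal generated from $X$. Predicting $\langle\eta,\nu\rangle$ from that signal is fair and attains the bound.

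By convexity, we may restrict to vertices $\nu^j$ of $\mathcal Q$. The problem becomes the linear program of maximizing $\sum_jw_j\langle\eta,\nu^j\rangle^2$ subject to $w\ge0$ and $\sum_jw_j\nu^j=p$. A basic optimal solution uses at most $n$ vertices and has polynomial bit length. Hence the problem is in NP.

For hardness, take a Partition instance $c_1,\dots,c_m$. Use the folding equations with $B=8$, keeping only the points $0,1,3,4,5,7,8$ in each layer, with supply $\frac18(1,1,1,2,1,1,1)$. Add the equation
$$\sum_ic_i\big(2\mu_i(\{3,4,5\})-1\big)=0.$$
The supply satisfies all the equations, so Lemma 3.1 applies. Minimizing risk now means maximizing $\mathbb Ex_1^2$ over random admissible profiles with mean $\bar\mu$. By Eq. (4), $\mathbb Ex_1^2$ is a known rational minus $\mathbb E\,\mathrm{def}(\mu)$. It remains to show that zero defect is achievable exactly when a partition exists.

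A profile with zero defect has $\mu_i(\{3,4,5\})\in\{0,1\}$ for every $i$, so the added equation gives a partition. Conversely, take signs that solve Partition, and flip them all with probability $\frac12$. Given the signs, draw the $e_i$ independently and uniformly, from $\{3,4\}$ for a positive sign and from $\{0,7\}$ for a negative sign. The pure profile in Eq. (5) has zero defect and satisfies the added equation. Given the signs, backward induction shows that $\mathbb Ex_i=\frac12$. Each chosen pair therefore splits its mass equally on average, and the mean profile is the supply. □

### B.2 Proofs Related to Section 4

**Proof of Theorem 4.1.** (a) Each vertex of $\mathcal Q$ has at most $k$ nonzero entries, so the vertices $\nu^j$ can be listed in time $n^{O(k)}S^{O(1)}$. Put $c_j=\langle\eta,\nu^j\rangle\in[0,1]$. Given a fair path, draw an index $I$ with $\mathbb E[\nu^I\mid R]=\nu(R)$. Its law $w$ satisfies $\sum_jw_j\nu^j=p$. For an independent copy $(I',R')$,
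$$J=\mathbb E[c_I\mathbf 1\{R>R'\}]\le\tfrac12\,\mathbb E\max(c_I,c_{I'})=\frac12\int_0^1\Big(1-\Big(\sum_{j:c_j\le y}w_j\Big)^2\Big)dy.$$
Equality holds for the path that lists the vertices in increasing order of $c_j$, with lengths $w_j$. The right side is a concave quadratic in $w$ with rational coefficients. Such a function can be maximized exactly over a rational polytope in polynomial time (Kozlov et al., 1980).

(b) Consider any path in $\mathcal Q$, with mean $p'$, and let $\theta=\|p-p'\|_1/p_{\min}$. If $0<\theta\le1$, then $p''=(p-(1-\theta)p')/\theta$ lies in $\mathcal Q$. Mixing the path with the constant path $p''$, with weight $\theta$, restores the mean $p$ and lowers $J$ by at most $\theta$. If $\theta>1$, then $J-\theta<0$. Hence the fair optimum $J^*$ is the maximum of $J-\theta$ over all paths in $\mathcal Q$.

The attainable pairs $(J,p')$ form a compact convex set, so the minimax theorem gives
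$$J^*=\min_{\|\phi\|_\infty\le1/p_{\min}}\Big\{\langle\phi,p\rangle+\int_0^1\max_{\nu\in\mathcal Q}\langle u\eta-\phi,\nu\rangle\,du\Big\}.$$
The integrand is the value of a linear program and is 1-Lipschitz in $u$. To evaluate the integral to $d$ bits, take a Riemann sum with $2^{d+O(1)}$ terms. After shifting, scaling and rounding, this is a sum of nonnegative integers that are each computable in polynomial time, and hence is a #P function. The expression in braces is convex in $\phi$. The ellipsoid method minimizes a convex function over a box to $d$ bits in polynomial time, given such an evaluation oracle (Grötschel et al., 1988, Theorem 4.3.13).

(c) Average an optimal path over each of $L$ equal bins. This changes $J$ by at most $1/L$ and preserves each $D(l/L)$. Since $D$ has total variation at most $k$,
$$\frac1L\sum_lD(l/L)\le\varepsilon+\frac kL,$$
and the left side is zero when $\varepsilon=0$. Maximize $J$ over paths that are constant on bins, subject to the applicable bound. This is a linear program. For such paths, $D$ is convex on each bin, so the left side bounds $\Delta_G$. If $\varepsilon>0$, mix the result with the constant path $p$, with weight $k/(L\varepsilon)$, to bring the gap to at most $\varepsilon$. For fixed $\varepsilon$, it suffices to take $L=O(k/\delta)$. □

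### B.3 Proofs Related to Section 5

**Proof of Theorem 5.1.** One-way functions yield efficiently computable functions $f_K:\{0,1\}^d\to\mathbb Z_5$ that, for uniform $K$, no polynomial-time oracle algorithm can distinguish from a random function (Goldreich et al., 1986; Håstad et al., 1999).

Let $X=(T,W,V,U)$ have independent coordinates, with $W$, $V$ and $U$ uniform on $\{0,1\}^d$, $\mathbb Z_5$ and $[0,1]$. The type, label and group are distributed as follows.

| $T$ | Mass | $\mathbb P(Y=1\mid X)$ | $Z$ |
|---|---|---|---|
| 1 | $1/8$ | $1$ | $+1$ |
| 2 | $1/8$ | $0$ | $+1$ |
| 3 | $1/8$ | $1/2$ | $-1$ |
| 4 | $5/8$ | $1/2$ | $+1$ if $V+f_K(W)\in\{0,1\}$, otherwise $-1$ |

Both groups and both labels have probability $\frac12$.

(a) The accuracy of a classifier is $\frac12+\mathbb P(\text{accept},T=1)-\mathbb P(\text{accept},T=2)$. With rate $\alpha$ and zero disparity, group $+1$ has accepted mass $\alpha/2$ and rejected mass $(1-\alpha)/2$. The accuracy is therefore at most
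$$\tfrac12+\tfrac12\min\{\alpha,\tfrac14,1-\alpha\}.\tag{10}$$
The sets of types $\emptyset$, $\{1,3\}$, $\{1,4\}$ and $\{1,2,3,4\}$ have zero disparity and attain Eq. (10) at rates $0,\frac14,\frac34,1$. Mixtures of consecutive sets attain it at all other rates.

(b) Rank types 1 and 3 in the top quarter. Rank type 2, together with the members of type 4 having $V+f_K(W)=4$, in the bottom quarter. Put everyone else in the middle, and order each block by $U$. Each block contains the two groups equally, so the score is fair. It attains Eq. (10) at every rate. Its global accuracy is $19/32$, and Eq. (1) gives AUC $22/32$.

(c) Fix any score, and put $r=|R-\frac12|$, which is uniform on $[0,\frac12]$. By Eq. (1),
$$\mathrm{AUC}=\tfrac12+4\,\mathbb E[(\eta_T-\tfrac12)(R-\tfrac12)]\le\tfrac12+2\,\mathbb E[r\,\mathbf 1\{T\le2\}].$$
Let $\bar z=\mathbb E[Z\mid T]$, which takes the values $1,1,-1,-\frac15$ on the four types. Checking each type gives
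$$\mathbf 1\{T\le2\}=\tfrac16+\tfrac56\bar z+\tfrac23\mathbf 1\{T=3\},\qquad r\,\mathbf 1\{T=3\}\le\tfrac38\mathbf 1\{T=3\}+\tfrac12(1-\bar z)(r-\tfrac38)_+.$$
Define $\varphi(r)=\frac56r-\frac13(r-\frac38)_+$. Using $\mathbb Er=\frac14$ and $\mathbb E(r-\frac38)_+=\frac1{64}$, we obtain
$$\mathrm{AUC}\le\tfrac{21}{32}+2\,\mathbb E[\varphi(r)Z]+2\,\mathbb E[\varphi(r)(\bar z-Z)].\tag{11}$$
As a function of $R$, $\varphi(r)$ is $\frac56$-Lipschitz. Also $\mathbb EZ=0$ and $|\mathbb E[Z\mathbf 1\{R>u\}]|=D(u)/2$. Integration by parts gives $2\,\mathbb E[\varphi(r)Z]\le\frac56\Delta_G$.

It remains to show that the last term in Eq. (11) has expectation $o(1)$ for a learned score. Consider the following test, which has oracle access to a function $f$. It uses $f$ in place of $f_K$ to generate samples, and runs the learner. It then draws a fresh example and estimates its rank against $d$ fresh feature vectors, which requires no further oracle calls. This gives an estimate $\hat r$ with $\mathbb E|\hat r-r|\le d^{-1/2}$. The test accepts with probability $\frac12+\frac12\varphi(\hat r)(\bar z-Z)$.

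If $f$ is truly random, the fresh $W$ differs from all training values except with negligible probability. In that case $Z$ has conditional mean $\bar z$ given $T$ and $\hat r$, so the test accepts with probability $\frac12+o(1)$. By pseudorandomness, the same holds for $f=f_K$. Hence $\mathbb E[\varphi(r)(\bar z-Z)]=o(1)$, and taking expectations in Eq. (11) proves (c). □
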